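# Frozen sketches for error feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contractive error feedback (ConEF) keeps the error vector of compressed SGD in a small count sketch. Its analysis needs a new sketch in every iteration, whereas its in-place implementation never changes the hash functions. We ask which sketches can be frozen in this way, and how small they can be. Partial memory turns out to be dangerous: for top-$k$ with $k<d/5$, remembering a single direction of the error, or forgetting a single one, can cause divergence on a strongly convex quadratic with exact gradients. The constant $1/5$ is sharp. A depth-one count sketch avoids this failure, and for scaled sign on wide layers it is essentially the only sketch that does. With feedback weight $1-\beta$, its critical size is $(1-\beta)/(1+\beta)$ times the model size, which closely tracks the sizes reported for ConEF.

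## 1 Introduction

Data-parallel training asks $N$ workers to solve
$$\min_{x\in\mathbb R^d} f(x) \tag{1}$$
from stochastic gradients. To save bandwidth, each worker passes its update through a compressor $\mathcal Q$. Error feedback adds whatever was dropped to the next update (Seide et al., 2014; Stich et al., 2018; Karimireddy et al., 2019). Storing the dropped part takes $d$ numbers.

**Compressing the error vector.** ConEF (Li et al., 2023) stores this vector through a second compressor, assumed unbiased with relative variance $\theta$. If $\mathcal Q$ has relative squared error $\delta$, Lemma 1 of that paper requires $\delta(1+\sqrt\theta)^2<1$. MicroAdam (Modoranu et al., 2024) needs a condition of the same form. A count sketch (Charikar et al., 2002) with $w$ counters has $\theta=(d-1)/w$. At 10% gradient density, the condition therefore asks for a sketch about 340 times larger than the model. Yet the ConEF experiments succeed with $w=0.1d$.

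**Reusing a sketch.** The implementation described by Li et al. adds each increment to the stored counters, which requires fixed hash functions. The sketched vector then depends on the hashes, and unbiasedness is lost. Linear sketches can fail on adaptively chosen inputs (Hardt and Woodruff, 2013), and here the feedback loop chooses the inputs.

The closest earlier analyses are those of Spring et al. (2019), who sketch optimizer states, and FetchSGD (Rothchild et al., 2020), which sketches the error at the server. FetchSGD's guarantees either assume heavy coordinates in the accumulated error or concern a sliding-window variant. Recent tight analyses (Berg Thomsen et al., 2026) and extensions to general norms (Parshakova et al., 2026) keep the whole error vector.

We ask: *on which frozen sketches can error feedback run?* We know of no earlier treatment of this question. Our contributions are as follows.

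- We give a criterion that separates convergence from divergence for an arbitrary linear sketch. It becomes exact as $\beta\to1$, apart from one boundary value (Theorem 1).
- We prove that depth-one count sketches converge, find their exact stability threshold for scaled sign, and show that every other row space fails on wide layers (Theorems 4–6).
- We recover the $1/\sqrt{NT}$ rate with arbitrarily small frozen sketches, for random masks under arbitrary noise and for sign, top-$k$ and low-rank compression under isotropic Gaussian noise. Other noise can leave an error floor, which a dense sketch reduces when gradients are compressible (Theorems 2–4).

## 2 Preliminaries

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for linear maps. A bar denotes an average over workers, and $\operatorname{sign}(0)=0$. Constants $c,C>0$ may change between lines. They depend on the sketch, $\beta$ and $\mathcal Q$, and hence possibly on $d$, but never on $f,\sigma,N,T,\eta$.

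A sketch is a fixed matrix $A\in\mathbb R^{w\times d}$, decoded by $A^\top$. In a *depth-one count sketch*, each column has one nonzero entry, equal to $\pm1$, whose row is called its bucket. A sketch of depth $v$ stacks $v$ such matrices and divides by $\sqrt v$. Decoding then takes the mean of $v$ estimates, which is also their median when $v\le2$.

> **Algorithm 1** (partial ConEF with a frozen sketch). Fix $x_0$, $\eta>0$, $\beta\in[0,1)$ and $S_0^i=0$. In iteration $t$, each worker $i$ computes
>
> 1. $\Delta_t^i=\mathcal Q\big(\eta g_t^i+(1-\beta)A^\top S_t^i\big)$,
> 2. $x_{t+1}=x_t-\bar\Delta_t$,
> 3. $S_{t+1}^i=S_t^i+A(\eta g_t^i-\Delta_t^i)$.

**How the sketch is updated.** Line 3 is the incremental form of the update in Section 4.3 of Li et al. (2023), following the in-place convention of Spring et al. (2019). The parameter $\beta$ goes back to Abdi and Fekri (2020). Appendix A.1 discusses another reading of that update.

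Let $V$ be the row space of $A$ and $P$ the orthogonal projection onto $V$. Put $P^\perp=I-P$ and $K=(1-\beta)A^\top A$. In the variables $u_t=(1-\beta)A^\top S_t/\eta\in V$ and $q_t=\Delta_t/\eta$, each worker runs
$$p_t=g_t+u_t,\qquad u_{t+1}=u_t+K(g_t-q_t),\qquad x_{t+1}=x_t-\eta\bar q_t. \tag{2}$$
The case $K=0$ has no feedback, and $K=I$ is ordinary error feedback.

## 3 Error feedback through a frozen sketch

### 3.1 Convergence

**Assumption 1.** The function $f$ has an $L$-Lipschitz gradient, and $F=f(x_0)-\inf f$ is finite.

**Assumption 2.** We have $g_t^i=\nabla f(x_t)+\xi_t^i$. Given the past, the $\xi_t^i$ are independent across workers, have mean zero, and satisfy $\mathbb E\|\xi_t^i\|^2\le\sigma^2$.

**Assumption 3.** There is a norm $\|\cdot\|_{\mathcal Q}$, with dual $\|\cdot\|_*$, such that $\sqrt\alpha\|p\|\le\|p\|_{\mathcal Q}\le\|p\|$ and the deterministic output $q=\mathcal Q(p)$ satisfies
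$$\langle p,q\rangle=\|p\|_{\mathcal Q}^2=\|q\|_*^2 .$$

We call any pair $(p,q)$ satisfying these equalities *matched*. Equivalently, $q$ is a subgradient of $\Phi=\frac12\|\cdot\|_{\mathcal Q}^2$ at $p$. Matched pairs satisfy $\|q\|\le\|p\|_{\mathcal Q}$, so $\mathcal Q$ is contractive with $\delta=1-\alpha$. The main examples are:

- scaled sign, $\mathcal Q(p)=\frac{\|p\|_1}{d}\operatorname{sign}(p)$, with $\|p\|_{\mathcal Q}=\|p\|_1/\sqrt d$;
- top-$k$, with $\|p\|_{\mathcal Q}=\|\mathcal Q(p)\|$ and $\alpha=k/d$;
- truncated SVD of a matrix, where $\|p\|_{\mathcal Q}$ is the Frobenius norm of $\mathcal Q(p)$.

Two numbers govern the algorithm:
$$\kappa=\max_{\|y\|_*\le1}\langle y,Ky\rangle,\qquad 
\chi=\max_{(p,q)\text{ matched},\ \|p\|_{\mathcal Q}=1}\langle Pq,\,p-q\rangle .$$
The first is the gain of the feedback loop and is proportional to $1-\beta$. The second depends on the sketch only through $V$, so tuning $\beta$ cannot change it.

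Write $\mathcal G_T=\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2$. With exact gradients, call Algorithm 1

- *safe* if $\mathcal G_T\le CF/(\eta T)$ for all $f$ satisfying Assumption 1 and all $\eta\le c/L$;
- *unsafe* if, for some strongly convex quadratic and some $x_0$, the iterates grow exponentially for every sufficiently small $\eta$.

**Theorem 1.** *Let Assumption 3 hold and $\epsilon=\sqrt{\kappa/2}<1$.*

*(a) If $\epsilon\le1/2$ and $(1+\epsilon)\chi<1$, Algorithm 1 is safe.*

*(b) If $(1-\epsilon)\chi>1$, Algorithm 1 is unsafe.*

Thus for $\beta$ close to $1$, the algorithm is safe if $\chi<1$ and unsafe if $\chi>1$.

**Corollary 1.** *If $\alpha>1/5$, every sketch is safe for all $\beta$ close enough to $1$. For top-$k$ with $k<d/5$, there are sketches of every rank $1,\dots,d-1$ that are unsafe for all $\beta$ close enough to $1$.*

Both proofs are in Appendix B.

**Partial memory can be worse than none.** Ranks $0$ and $d$ always have $\chi<1$. To see what goes wrong between them, take top-1 in dimension 19, with $A=(3,1,\dots,1)$ and constant gradient $g=(-1,1,\dots,1)$. At $u=2A^\top$ we have $p=(5,3,\dots,3)$ and $q=(5,0,\dots,0)$. Since $Aq=Ag=15$, the sketch records no new error and this state persists. But $\langle g,q\rangle=-5$, so every step goes uphill.

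### 3.2 Stochastic gradients

For all-reducible masks, such as random-$k$ or a random cyclic block, every row space works.

**Theorem 2.** *Let Assumptions 1 and 2 hold. In iteration $t$, let all workers use $\mathcal Q(p)=M_tp$, where the $M_t$ are i.i.d. diagonal 0–1 matrices, independent of the current noise and the past, with $\mathbb EM_t=\alpha I$. If $\|\mathbb E[M_tKM_t]\|<2\alpha$, then for $\eta\le c/L$,*
$$\mathcal G_T\le C\Big(\frac{F}{\eta T}+\frac{L\eta\sigma^2}{N}+L^2\eta^2\sigma^2\Big). \tag{3}$$

The proof is in Appendix C. The hypothesis holds whenever $\|K\|<2$. With $\eta=c/\big(L(\sqrt{T/N}+T^{1/3})\big)$, the bound is $O(1/\sqrt{NT}+T^{-2/3})$. This is the order obtained by Li et al., now with a frozen sketch of any size and without bounded gradients.

A sketch that is unsafe in general can still help when the true gradient is compressible.

**Theorem 3.** *Let Assumptions 1–3 hold and $\|K\|\le1$. Suppose that for all $x,y,z$,*
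$$|\langle y,(A^\top A-I)z\rangle|\le\rho\|y\|_*\|z\|_*,\qquad \|\nabla f(x)\|_*\le B\|\nabla f(x)\|,$$
*where $\rho B^2\le1/8$. Then for $\eta\le c/L$,*
$$\mathcal G_T\le\frac{2F}{\eta T}+CL\eta\sigma^2+4\rho^2B^2\sigma^2 .$$

The proof is in Appendix D. For top-$k$, the dual unit ball is the convex hull of the $k$-sparse unit vectors. So $\rho$ is at most the restricted isometry constant of order $2k$, and a Gaussian sketch has $\rho^2=O(k\log(ed/k)/w)$ with high probability (Baraniuk et al., 2008).

For example, if $f$ depends on $k$ unknown coordinates, then $B=1$. The floor is $O(\sigma^2k\log(ed/k)/w)$ even under dense noise. Without feedback it can be $\sigma^2/4$ (Appendix A.2).

## 4 Using count sketch as the frozen sketch

### 4.1 Symmetry properties

Call a sketch *symmetric* if $V$ is the fixed space of a finite group of orthogonal maps that preserve $\|\cdot\|_{\mathcal Q}$.

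A depth-one count sketch is symmetric for scaled sign and top-$k$. The group permutes coordinates within buckets, conjugated by the hash signs. If whole rows of a matrix are hashed, as in the tensor trick of Li et al., the same group acts on the left and preserves singular values. That sketch is therefore also symmetric for truncated SVD.

**Theorem 4.** *Let Assumptions 1–3 hold, with a symmetric sketch, $\kappa<2$ and $\eta\le c/L$.*

*(a) We have $\mathcal G_T\le C\big(F/(\eta T)+\sigma^2\big)$. In particular, Algorithm 1 is safe.*

*(b) If the $\xi_t^i$ are i.i.d. $\mathcal N(0,\sigma^2I/d)$, then (3) holds.*

The proof is in Appendix E. The floor in (a) cannot be removed under Assumption 2 alone (Appendix A.2).

### 4.2 Choice of sketch size

For scaled sign, the condition $\kappa<2$ is sharp.

**Theorem 5.** *Use scaled sign and a depth-one count sketch with bucket loads $\ell_1,\dots,\ell_w$, at least two of them nonzero. Then*
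$$\kappa=\frac{1-\beta}{d}\sum_b\ell_b^2 .$$
*Suppose $\kappa>2$. Take $N=1$, $f(x)=\frac12\|x\|^2$, $x_0=0$, and i.i.d. standard Gaussian noise on $V$. For every sufficiently small $\eta$, the sum $\|x_t\|+\|x_{t+1}\|$ grows exponentially with positive probability.*

The proof is in Appendix F. The sum $\sum_b\ell_b^2$ equals $d$ plus twice the number of colliding pairs. Under a uniformly random hash, collisions are pairwise independent. Hence $\frac1d\sum_b\ell_b^2$ has mean $1+(d-1)/w$ and variance at most $2/w$. For large sketches, the stability condition becomes
$$\boxed{\ \frac wd>\frac{1-\beta}{1+\beta}\ } \tag{4}$$

### 4.3 Choice of sketch type

Say that $A$ has *bucket type* if its row space has a basis of disjointly supported vectors with entries in $\{0,\pm1\}$. These are the row spaces of depth-one count sketches that may ignore some coordinates.

**Theorem 6.** *Use scaled sign on $n\times m$ matrices, with the sketch $G\mapsto AG$ for a fixed $A\in\mathbb R^{w\times n}$.*

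*(a) If $A$ has bucket type, Algorithm 1 is safe for every $m$ whenever $\kappa<2$.*

*(b) Otherwise, for every $\beta\in[0,1)$, it is unsafe for all sufficiently large $m$.*

The proof is in Appendix G. Count sketches of fixed depth $v\ge2$ and fixed ratio $w/n\in(0,1)$ fall under (b) with high probability (Appendix A.3).

## 5 Numerical comparison

We ran no new experiments. Table 1 of Li et al. (2023) reports the smallest ratio $w/d$, on a grid of spacing $0.1$, at which ConEF with scaled sign converged. We compare it with (4), which has no fitted parameter.

| $\beta$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|---|---|---|---|
| threshold (4) | 0.82 | 0.67 | 0.54 | 0.43 | 0.33 | 0.25 | 0.18 | 0.11 | 0.05 |
| reported | 0.9 | 0.8 | 0.7 | 0.6 | 0.4 | 0.4 | 0.3 | 0.2 | 0.1 |

Each reported value is the first or second grid point above the threshold. For $\beta=0$, their text reports $0.95$, slightly below the predicted $1$. The comparison is only indicative, since those experiments use momentum and layerwise compression. We do not explain their Table 2, which concerns random blocks.

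## 6 Conclusion and future work

A frozen sketch must keep the feedback loop stable and must preserve descent. Increasing $\beta$ secures stability. Descent depends on the row space, and this singles out the depth-one count sketch.

Several questions remain open. Our divergence examples are chosen with knowledge of the sketch, and we have not proved Theorem 5 for full-dimensional noise. The constant in Theorem 4(b) comes from compactness and may be very large. We also do not cover the boundary values $\chi=1$ and $\kappa=2$, median decoding at depth three or more, or the inexact SVD used by PowerSGD.

# Appendix

Write $\mu_t=\nabla f(x_t)$, and let $\mathbb E_t$ denote expectation given the past. Put $\|y\|_K^2=\langle y,Ky\rangle$. On $V$, define the norm $|u|^2=\langle u,K^+u\rangle$, where $K^+$ is the pseudoinverse. Worker indices are omitted where possible. Expanding (2) gives
$$|u_{t+1}|^2-|u_t|^2=2\langle u_t,g_t-q_t\rangle+\|g_t-q_t\|_K^2 . \tag{5}$$

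## A Additional details

### A.1 Another reading of the update

Li et al. also describe scaling the counters by $\beta$ and adding the sketched residual. This agrees with Algorithm 1 when $AA^\top=I$. For an unnormalized count sketch, a mask of density $\alpha$ and zero gradients, it multiplies the mean of counter $b$ by $\beta+(1-\beta)(1-\alpha)\ell_b$ in each step. At $\alpha=0.1$, a single collision makes this factor exceed one for every $\beta<1$. We therefore use the incremental form.

### A.2 Noise floors

Take scaled sign and a depth-one count sketch with collisions in two buckets. There are disjointly supported $v_1,v_2\in\ker A$, each with two nonzero entries equal to $\pm1$. Let
$$f(x)=\tfrac18\langle v_1+v_2,x\rangle^2,\qquad x_0=\tfrac\sigma4(v_1+v_2),\qquad \xi_t=\pm\tfrac\sigma2(v_1-v_2),$$
with uniform signs. Every message is a multiple of $v_1-v_2$, the sketch stays zero, and $\|\mu_t\|=\sigma/2$ forever. This places a counterexample of Karimireddy et al. (2019) inside $\ker A$.

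For top-$k$ without feedback, let $f$ depend on $k$ coordinates, with initial partial derivatives $\sigma/(2\sqrt k)$. Put noise $\pm\sigma/\sqrt k$ on $k$ other coordinates. The relevant coordinates never move, so again $\|\mu_t\|=\sigma/2$.

### A.3 Deeper count sketches

The nonzero columns of a matrix of bucket type take exactly $\operatorname{rank}A\le w$ values up to sign. Fix a depth $v\ge2$ and a ratio $w/n\in(0,1)$, and use independent uniform hashes. The expected number of pairs colliding under all $v$ hashes is at most $n^2(v/w)^v=O(1)$. With probability tending to one, there are thus $n-o(n)>w$ distinct columns up to sign.

## B Proof of Theorem 1

The proof uses the standard method of averaging over two time scales: the buffer settles while the gradient barely changes.

With exact gradients all workers coincide. Lemma 2 below gives $\|u_t\|\le R\|\mu_t\|$, and hence $\|q_t\|\le(1+R)\|\mu_t\|$. If $\tau L\eta\le c$, then for $t\le s\le t+\tau$,
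$$\|x_s-x_t\|\le C\tau\eta\|\mu_t\|,\qquad \|\mu_s-\mu_t\|\le C\tau L\eta\|\mu_t\|. \tag{6}$$

**(a)** If $\mu_t=0$, the algorithm has stopped. Otherwise, minimize the coercive convex function $u\mapsto\Phi(\mu_t+u)-\langle\mu_t,u\rangle$ over $V$. Optimality gives a matched pair with $\mu_t=P^\perp p^*+Pq^*$. We have $\|\mu_t\|\le2\|p^*\|$ and
$$\alpha\|p^*\|^2\le\langle p^*,q^*\rangle=\langle p^*,P\mu_t\rangle+\langle P^\perp\mu_t,q^*\rangle\le2\|p^*\|\|\mu_t\|.$$
So $\|p^*\|_{\mathcal Q}$ and $\|\mu_t\|$ are comparable.

Divide the trajectory by $\|p^*\|_{\mathcal Q}$ and apply Lemma 3. Choose $\tau$ large and then $L\eta$ small. Since $\chi<1/(1+\epsilon)$,
$$\sum_{s=t}^{t+\tau-1}\langle\mu_t,q_s\rangle\ge c\tau\|\mu_t\|^2 .$$
Smoothness and (6) give $f(x_{t+\tau})\le f(x_t)-c\eta\tau\|\mu_t\|^2$. Summing over consecutive windows and using (6) again yields $\sum_t\|\mu_t\|^2\le CF/\eta$.

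**(b)** Let $(p^*,q^*)$ attain $\chi$, and put $a=P^\perp p^*+Pq^*$. This vector is nonzero because $\langle a,q^*\rangle=1-\chi<0$. Take
$$f(x)=\tfrac12\langle a,x\rangle^2+\tfrac\lambda2\|x\|^2,\qquad x_0=a,\qquad r_t=\langle a,x_t\rangle .$$
In Lemma 3, take $R_0=R(\|a\|+1)$, and fix $\tau$ and $\nu\le1$ so that the upper bound is at most some $-c_2<0$.

Suppose $r_t>0$ and $\|x_t\|\le Hr_t$, where $\lambda H\le\nu/2$. By (6), for small $\eta$ we have $\|\mu_s-r_ta\|\le\nu r_t$ throughout the next window. Applying the lemma after division by $r_t$ gives
$$r_{t+\tau}\ge(1+c_2\eta\tau)r_t,\qquad \|x_{t+\tau}-x_t\|\le C_2\eta\tau r_t ,$$
where $c_2,C_2$ do not depend on $H$ or $\lambda$. Choose $H=\max\{C_2/c_2,1/\|a\|\}$ and $\lambda=\nu/(2H)$. The supposition then holds at time $0$ and is preserved by each window. Hence $r_t$ grows exponentially. ∎

**Lemma 1.** *Under Assumption 3 and $\kappa<2$, every step of (2) satisfies*
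$$|u_{t+1}|^2-|u_t|^2+c(\|u_t\|^2+\|g_t\|^2)\le C\|Pg_t\|^2+2\langle P^\perp g_t,q_t\rangle, \tag{7}$$
$$|u_{t+1}|\le(1-c_1)|u_t|+C_1\|g_t\|, \tag{8}$$
*with $c_1\in(0,1)$. If $u_0=0$, then also $\sum_{t<T}\|u_t\|^2\le C\sum_{t<T}\|g_t\|^2$.*

*Proof.* Since $(p,q)$ is matched,
$$\langle u,g-q\rangle=-\|p\|_{\mathcal Q}^2+\langle Pg,u+q\rangle+\langle P^\perp g,q\rangle .$$
Moreover, $\|g-q\|_K\le\sqrt\kappa\|p\|_{\mathcal Q}+C\|Pg\|$. From $u=Pp-Pg$, both $\|u\|$ and $\|g\|$ are at most $2\|p\|+\|Pg\|$. So the right side of (5) is at most
$$-(2-\kappa)\alpha\|p\|^2+C\|Pg\|(\|Pg\|+\|p\|)+2\langle P^\perp g,q\rangle .$$
Young's inequality gives (7). Using $\|q\|\le\|g\|+\|u\|$ and Young's inequality again, we get $|u_{t+1}|^2\le(1-c)|u_t|^2+C\|g_t\|^2$. Taking square roots gives (8), and summing gives the last claim. ∎

**Lemma 2.** *Under Assumptions 1 and 3, with $\kappa<2$ and $L\eta\le c$, there are a constant $R$ and variables $X_t^i\ge0$ such that*
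$$\|u_t^i\|\le R(\|\mu_t\|+X_t^i),\qquad \mathbb E(X_t^i)^4\le C\sup_{s,j}\mathbb E\|\xi_s^j\|^4 .$$

*Proof.* Put $R_1=2C_1/c_1$ and $X_t^i=(|u_t^i|-R_1\|\mu_t\|)_+$. By (8) and smoothness,
$$|u_{t+1}^i|-R_1\|\mu_{t+1}\|\le(1-c_1)X_t^i-C_1\|\mu_t\|+C_1\|\xi_t^i\|+R_1L\eta\|\bar q_t\| .$$
Also $\|\bar q_t\|\le C\big(\|\mu_t\|+\bar X_t+\overline{\|\xi_t\|}\big)$. For small $L\eta$, therefore,
$$X_{t+1}^i\le(1-c_1)X_t^i+C_1\|\xi_t^i\|+\tfrac{c_1}2\big(\bar X_t+\overline{\|\xi_t\|}\big).$$
Take $L^4$ norms and iterate from $X_0^i=0$. ∎

**Lemma 3.** *Let $\epsilon<1$, and let $(p^*,q^*)$ be matched with $\|p^*\|_{\mathcal Q}=1$. Put $a=P^\perp p^*+Pq^*$ and $\chi^*=\langle Pq^*,p^*-q^*\rangle$. Run (2) for $\tau$ steps with any matched pairs, from $u_0\in V$ with $\|u_0\|\le R_0$, on inputs $\|g_t-a\|\le\nu\le1$. With brackets denoting time averages,*
$$\frac1{1+\epsilon}-\chi^*-o(1)\le\langle a,[q]\rangle\le\frac1{1-\epsilon}-\chi^*+o(1),$$
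*where the lower bound requires $\epsilon\le1/2$. For fixed $R_0$, the error vanishes uniformly as $\nu+1/\tau\to0$.*

*Proof.* By (8), all vectors stay bounded. Averaging (2) gives $P[q]=Pq^*+o(1)$.

Put $y_t=u_t-P(p^*-q^*)\in V$. Then $y_{t+1}=y_t+K(q^*-q_t)+O(\nu)$ and $y_t=p_t-p^*+O(\nu)$. Let $s^2=[\|p\|_{\mathcal Q}^2]$. Telescoping $|y_t|^2$ as in (5) gives
$$[\langle p-p^*,q-q^*\rangle]=\tfrac12[\|q-q^*\|_K^2]+o(1)=\tfrac12[\|q\|_K^2]-\tfrac12\|q^*\|_K^2+o(1)\le\epsilon^2s^2+o(1).$$
Put $J=\langle p^*,[q]\rangle$. The left side equals $s^2+1-\langle[p],q^*\rangle-J$. By duality, $\langle[p],q^*\rangle\le s$ and $J\le s$. Therefore
$$(1-\epsilon^2)s^2-s+1-o(1)\le J\le s. \tag{9}$$
Comparing the two ends gives $(s-1)^2\le\epsilon^2s^2+o(1)$, so
$$\frac1{1+\epsilon}-o(1)\le s\le\frac1{1-\epsilon}+o(1).$$
This bounds $J$ from above. If $\epsilon\le1/2$, the quadratic in (9) increases for $s\ge1/(1+\epsilon)$ and equals $1/(1+\epsilon)$ at that point. This bounds $J$ from below. Finally,
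$$\langle a,[q]\rangle=J-\langle P(p^*-q^*),[q]\rangle=J-\chi^*+o(1).\qquad∎$$

**Proof of Corollary 1.** Take a matched pair with $\|p\|_{\mathcal Q}=1$, and put $r=p-q$ and $y=\|q\|^2\in(0,1]$. If $\alpha>1/5$, then $\|r\|^2=\|p\|^2-2+y<3+y$. Since $2P-I$ is orthogonal,
$$2\langle Pq,r\rangle\le\langle q,r\rangle+\|q\|\|r\|<1-y+\sqrt{y(3+y)}\le2 .$$
The maximum defining $\chi$ is attained, so $\chi<1$.

For top-$k$, take $p=\mathbf 1/\sqrt k$ and let $q$ keep its first $k$ entries. Then $\|q\|=1$, $q\perp r$ and $\|r\|=\sqrt{d/k-1}$. Let $V$ be spanned by $q+r/\|r\|$ and any subspace orthogonal to both $q$ and $r$. Then $\chi\ge\|r\|/2$, which exceeds $1$ when $k<d/5$. Apply Theorem 1. ∎

## C Proof of Theorem 2

By linearity, the worker averages follow (2) with one worker and noise variance at most $\sigma^2/N$. It suffices to treat $N=1$.

We have $g-q=(I-M)g-Mu$. Taking expectations in (5) and applying Young's inequality,
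$$\mathbb E_t|u_{t+1}|^2-|u_t|^2\le-\tfrac12\big(2\alpha-\|\mathbb E[MKM]\|\big)\|u_t\|^2+C\,\mathbb E_t\|g_t\|^2 .$$
Summing gives condition (i) of Lemma 4. Because $P^\perp u_t=0$, we have $\mathbb E_th_t=P\mu_t+\alpha P^\perp\mu_t$, so $D_t\ge\alpha\|\mu_t\|^2$. Apply the lemma with $W_t=\|\mu_t\|^2$ and $\omega=0$. ∎

**Lemma 4.** *Let Assumptions 1 and 2 hold and $\|q_t\|\le\|p_t\|$. Put $h_t=Pg_t+P^\perp q_t$ and $D_t=\langle\mu_t,\mathbb E_th_t\rangle$, and suppose the $h_t^i$ are conditionally independent across workers. Suppose each worker has adapted variables $W_t\ge\|\mu_t\|^2$ such that, with sums over $t<T$,*

*(i) $\sum\mathbb E\|u_t\|^2\le C\sum(\mathbb E\|\mu_t\|^2+\sigma^2)$;*

*(ii) $\|\mathbb E_th_t\|^2\le CW_t$;*

*(iii) $\sum\mathbb EW_t\le C_3\sum\mathbb ED_t+C\omega\sigma^2T$.*

*Then for $L\eta\le c$, the bound (3) holds with an additional term $C\omega\sigma^2$.*

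*Proof.* We adapt the virtual iterate of Stich et al. (2018). The point $z_t=x_t-\eta K^+\bar u_t$ satisfies $z_{t+1}=z_t-\eta\bar h_t$. By smoothness and (ii),
$$\mathbb E_tf(z_{t+1})\le f(z_t)-\eta\bar D_t+CL\eta^2\|\bar u_t\|\bar W_t^{1/2}+\tfrac{L\eta^2}2\mathbb E_t\|\bar h_t\|^2 .$$
The third term is at most $\eta\bar W_t/(4C_3)+CL^2\eta^3\overline{\|u_t\|^2}$. Independence and $\|h\|\le2\|g\|+\|u\|$ give
$$\mathbb E_t\|\bar h_t\|^2\le C\bar W_t+\tfrac CN\big(\|\mu_t\|^2+\sigma^2+\overline{\|u_t\|^2}\big).$$
Sum over $t$ and use (i) and (iii). For small $L\eta$, the positive terms in $\bar W_t$ and $\|\mu_t\|^2$ are absorbed, leaving
$$\frac{\eta}{2C_3}\sum\mathbb E\bar W_t\le F+C\eta T\sigma^2\Big(\frac{L\eta}N+L^2\eta^2+\omega\Big).\qquad∎$$

## D Proof of Theorem 3

Since $K\preceq I$ and $\|q\|\le\|p\|_{\mathcal Q}$, the right side of (5) is at most $2\langle p,g\rangle-\|g\|^2-\|p\|_{\mathcal Q}^2$. Its conditional expectation is at most
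$$2B\|\mu_t\|\,\mathbb E_t\|p_t\|_{\mathcal Q}+\sigma^2-\mathbb E_t\|p_t\|_{\mathcal Q}^2 .$$
Young's inequality and summation give
$$\sum\mathbb E\|p_t\|_{\mathcal Q}^2\le4B^2T\mathcal G_T+2\sigma^2T. \tag{10}$$

Now use $z_t=x_t-A^\top\bar S_t$. It satisfies $z_{t+1}=z_t-\eta\bar y_t$, where $y_t=g_t+(A^\top A-I)(g_t-q_t)$. By the hypotheses,
$$\mathbb E_t\langle\mu_t,y_t\rangle\ge\|\mu_t\|^2-\rho B\|\mu_t\|\big(B\|\mu_t\|+\mathbb E_t\|p_t\|_{\mathcal Q}\big)\ge\tfrac58\|\mu_t\|^2-\rho^2B^2\,\mathbb E_t\|p_t\|_{\mathcal Q}^2 .$$
By (10), the expected time average of this quantity is at least $\frac9{16}\mathcal G_T-2\rho^2B^2\sigma^2$.

Smoothness gives
$$f(z_{t+1})\le f(z_t)-\eta\langle\mu_t,\bar y_t\rangle+CL\eta^2\big(\overline{\|g_t\|^2}+\overline{\|u_t\|^2}\big).$$
Since $\kappa\le1$, Lemma 1 bounds the expected sum of the last terms by $CL\eta^2T(\mathcal G_T+\sigma^2)$. Take $CL\eta\le1/16$ and rearrange. ∎

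## E Proof of Theorem 4

The projection $P$ is the average of the group elements, so $\|Pp\|_{\mathcal Q}\le\|p\|_{\mathcal Q}$. Since $P^\perp g=P^\perp p$, every step satisfies
$$\langle P^\perp g,q\rangle=\|p\|_{\mathcal Q}^2-\langle Pp,q\rangle\ge0 .$$
The right side of (7) is therefore at most $C_0\langle g_t,h_t\rangle$, with $h_t$ as in Lemma 4.

Put $U_t=\sigma^2+\|\mu_t\|^2+\|u_t\|^2$. Then $\mathbb E_t\langle g_t,h_t\rangle\le D_t+C\sigma\sqrt{U_t}$, and Young's inequality gives
$$\mathbb E_t|u_{t+1}|^2-|u_t|^2+c_0U_t\le C_0D_t+C_4\sigma^2. \tag{11}$$
Condition (i) of Lemma 4 follows from Lemma 1.

**(a)** Sum (11) and apply Lemma 4 with $W_t=U_t$ and $\omega=1$.

**(b)** Assume $\sigma>0$. To remove the last term of (11), we weight that inequality by the size of the gradient. Put
$$\phi_t=\min\{\|\mu_t\|/\sigma,1\},\qquad W_t=\phi_t^2U_t\ge\|\mu_t\|^2 .$$

*The mean step.* Let $\Psi(y)=\mathbb E\Phi(y+\xi)$, so that $\mathbb E_tq_t=\nabla\Psi(\mu_t+u_t)$. Differentiating the Gaussian density gives
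$$\nabla^2\Psi(y)=\frac d{\sigma^2}\mathbb E\big[\mathcal Q(y+\xi)\xi^\top\big].$$
By homogeneity of $\Phi$, this is a continuous function of $y/\sigma$, and its norm is at most $C(1+\|y\|/\sigma)$.

The Hessian is positive definite. Indeed, fix a unit vector $e$ and condition on the part of $\xi$ orthogonal to $e$. Then $\langle e,\mathcal Q(y+\xi)\rangle$ is a nondecreasing, nonconstant function of $\langle e,\xi\rangle$, so the two have positive covariance.

The function $\Psi$ is invariant under the group, so $\nabla\Psi$ maps $V$ into $V$. Hence
$$\mathbb E_th_t=P\mu_t+P^\perp H_tP^\perp\mu_t,\qquad H_t=\int_0^1\nabla^2\Psi(P\mu_t+u_t+sP^\perp\mu_t)\,ds .$$
It follows that $D_t\ge0$. By compactness, $D_t\ge c\|\mu_t\|^2$ whenever $U_t\le2C_4\sigma^2/c_0$. The Hessian bound gives condition (ii) when $\|\mu_t\|<\sigma$. Otherwise (ii) follows from $\|\mathbb E_th_t\|^2\le CU_t$.

*Weighting.* If $U_t>2C_4\sigma^2/c_0$, then $C_4\sigma^2\phi_t^2\le c_0W_t/2$. If not, then $C_4\sigma^2\phi_t^2\le C_4\|\mu_t\|^2\le CD_t$. Multiplying (11) by $\phi_t^2$ thus yields
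$$\mathbb E\phi_t^2|u_{t+1}|^2-\mathbb E\phi_t^2|u_t|^2+\tfrac{c_0}2\mathbb EW_t\le C\,\mathbb ED_t. \tag{12}$$

*Changing the weight.* Let $I_t$ be the indicator of $\|\mu_t\|<\sigma$. Smoothness gives $\phi_{t+1}\le\phi_t+I_tL\eta\|\bar q_t\|/\sigma$. So for any $\zeta>0$,
$$\phi_{t+1}^2\le(1+\zeta)\phi_t^2+(1+1/\zeta)I_tL^2\eta^2\|\bar q_t\|^2/\sigma^2 .$$
Since $\mathbb E_t|u_{t+1}|^2\le CU_t$, we can fix $\zeta$ with $\zeta\,\mathbb E\phi_t^2|u_{t+1}|^2\le\frac{c_0}4\mathbb EW_t$. By Lemma 2 and (8), both $I_t\|\bar q_t\|$ and $I_t|u_{t+1}|$ have fourth moments at most $C\sigma^4$. Cauchy–Schwarz now gives
$$\mathbb E\phi_{t+1}^2|u_{t+1}|^2\le\mathbb E\phi_t^2|u_{t+1}|^2+\tfrac{c_0}4\mathbb EW_t+CL^2\eta^2\sigma^2 .$$
Add this to (12) and telescope. The result is condition (iii) with $\omega=L^2\eta^2$, so Lemma 4 gives (3). ∎

## F Proof of Theorem 5

The dual unit ball is $\{\|y\|_\infty\le1/\sqrt d\}$. On it, $\|Ay\|^2\le\frac1d\sum_b\ell_b^2$, with equality at every vertex that lies in $V$. This proves the formula for $\kappa$.

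In the stated example, induction shows that $x_t,p_t,q_t\in V$. Almost surely, no $p_t$ has a zero entry. Thus $q_t/\|p_t\|_{\mathcal Q}$ is a vertex in $V$, and $\|q_t\|_K^2=\kappa\|p_t\|_{\mathcal Q}^2$. By (5),
$$|u_{t+1}|^2-|u_t|^2\ge(\kappa-2)\|p_t\|_{\mathcal Q}^2-C\|g_t\|(\|g_t\|+\|u_t\|)\ge c|u_t|^2-C\|g_t\|^2 .$$
So there are constants $a,b>0$ such that
$$|u_{t+1}|\ge(1+a)|u_t|-b(\|x_t\|+\|\xi_t\|),\qquad \|x_{t+1}\|\le\|x_t\|+C\eta(\|x_t\|+|u_t|+\|\xi_t\|).$$
Put $Y_t=|u_t|-(4b/a)\|x_t\|$ and $\lambda=1+a/2$. For small $\eta$, these inequalities give
$$Y_{t+1}\ge\lambda Y_t-C\|\xi_t\| .$$

Now $Y_1=\|\xi_0-\mathcal Q(\xi_0)\|_K-(4b/a)\eta\|\mathcal Q(\xi_0)\|$ is positively homogeneous in $\xi_0$. Since $\dim V\ge2$, it is positive on a nonempty open cone in $V$ when $\eta$ is small. It is also independent of the later noise. With positive probability, therefore,
$$Y_1\ge1+C\sum_{t\ge1}\lambda^{-t}\|\xi_t\| ,$$
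and on this event $|u_t|\ge Y_t\ge\lambda^{t-1}$ for all $t\ge1$. Finally,
$$\|x_{t+1}-x_t\|=\eta\|p_t\|_{\mathcal Q}\ge\frac{\eta}{\sqrt d}\big(\|u_t\|-\|x_t\|-\|\xi_t\|\big),$$
and almost surely $\|\xi_t\|\le t$ for all large $t$. ∎

## G Proof of Theorem 6

**(a)** A sketch of bucket type is symmetric. Use the group from Section 4.1, together with sign flips of the ignored rows, and apply Theorem 4(a).

**(b)** Here $P$ and $K$ act on $\mathbb R^n$. Suppose the objective is a function of the first column plus half the squared Frobenius norm of the other columns, which start at zero. Those columns and their counters remain zero. The first column follows (2) with the compressor
$$p\mapsto\frac{\|p\|_1}{nm}\operatorname{sign}(p).$$
This satisfies Assumption 3 with norm $\|p\|_1/\sqrt{nm}$, and its loop gain is $\kappa\le\|K\|/m$.

By Lemma 5, some coordinate vector has $\|Pe_j\|_1>1$. Since $P_{jj}=\|Pe_j\|^2>0$, the pair
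$$p=\sqrt{nm}\,e_j,\qquad q=\operatorname{sign}(Pe_j)/\sqrt{nm}$$
is matched and normalized. It gives $\chi\ge\|Pe_j\|_1-1/m$. Theorem 1(b) applies once $m$ is so large that
$$\Big(1-\sqrt{\|K\|/(2m)}\Big)\big(\|Pe_j\|_1-1/m\big)>1.\qquad∎$$

The last lemma is a finite-dimensional case of the description of contractive projections on $L_1$ by Douglas (1965). We include a direct proof.

**Lemma 5.** *If an orthogonal projection satisfies $\|Pe_j\|_1\le1$ for all $j$, its range has a basis of disjointly supported vectors with entries in $\{0,\pm1\}$.*

*Proof.* Assume $P\ne0$, and choose $j$ with $P_{jj}$ maximal. Then $|P_{ij}|\le\sqrt{P_{ii}P_{jj}}\le P_{jj}$, so
$$P_{jj}=\sum_iP_{ij}^2\le P_{jj}\|Pe_j\|_1\le P_{jj}.$$
Equality forces $|P_{ij}|=P_{ii}=P_{jj}$ for every $i$ in the support of $Pe_j$. By equality in Cauchy–Schwarz, $Pe_i=\pm Pe_j$ for these $i$. This support is therefore a diagonal block of $P$, on which the range is spanned by one sign vector. Remove the block and repeat. ∎
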